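# Identifiability of the competing risks model under exclusion restrictions when the covariates also change the copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Results that identify competing risks with nonparametric marginals by exclusion restrictions also exclude the covariates from the copula. We ask whether this is needed when each of two risks has its own covariate. The marginal hazards are positive and continuous. Every covariate value has its own unknown Archimedean generator, which is analytic on the observed range, including at one. Under a relevance condition that two binary covariates can meet, the marginals and all generators are identified over the follow-up up to a single real number. With $2\times3$ distinct initial hazards, differentiable at zero, this number is identified too unless the initial dependence lies in a hyperplane. If the data come from a constant copula and analytic hazards with infinitely many initial values, all exceptions belong to two explicit families, and both families occur. The Clayton model with nonnegative, covariate-specific parameters has no exceptions, given twice differentiable hazards and $2\times3$ distinct initial values. For finitely many covariate values, its parameters can be estimated at rate $\sqrt N$ provided they do not all vanish.

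**Keywords:** Archimedean copula, conditional copula, instrumental variable, frailty

## 1 Introduction

In medicine, engineering and economics, one often observes only the first of several failures and its cause. Such data do not determine the joint distribution of the latent durations (Tsiatis, 1975). Identifiability has been restored by restricting covariate effects (Heckman and Honoré, 1989; Abbring and Van den Berg, 2003) or by using parametric marginals (Czado and Van Keilegom, 2023). Hiabu, Lo and Wilke (2025) keep the marginals nonparametric. They identify the parameter of an Archimedean copula from two continuous covariates, each excluded from one risk. Akhmedov (2026) extends this to categorical covariates, and Tedesco (2026) identifies the whole generator from one exclusion. Shih et al. (2026) identify ratios of covariate effects under a general copula.

The last four papers share a further restriction: the excluded covariates must not change the copula. This is hard to defend, because a covariate that changes one duration may well change its association with the other. Tedesco (2026) regards it as the less transparent of his two invariance assumptions and notes that, with one exclusion, it cannot be dropped. Braekers and Veraverbeke (2005) let the generator depend on covariates but take it as known. We ask what the two exclusions of Hiabu et al. identify when the generator is unknown and varies freely with the covariates. We are not aware of earlier work on this question.

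The answer, for analytic generators and covariates that move the initial hazards, is everything except possibly one real number (Theorem 1). Invariance of the copula can therefore be replaced by a single scalar equation. With more covariate values and smoother hazards, the remaining number is usually identified as well (Theorem 2). For data generated by a constant copula, with analytic hazards and infinitely many initial values, we determine all exceptions (Theorem 3). Within the nonnegative Clayton family there are none (Theorem 4).

Our starting point is the copula-graphic identity of Zheng and Klein (1995) and Rivest and Wells (2001). Identification from short durations goes back to Elbers and Ridder (1982) and Heckman and Honoré (1989). The new observation is that, at every order of an expansion at zero except the first, no change in the generators can respect both exclusions. The price relative to Tedesco (2026) is the second exclusion and analyticity. In particular, the Gumbel and Joe copulas are not covered, nor are hazards that are zero or infinite at the origin.

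Section 2 states the model, Section 3 gives the identifiability results and Section 4 treats estimation. Three lemmas and the proof of Theorem 3 are in the Appendix.

## 2 The model

Let $T_1,T_2$ be latent durations, $T=\min_jT_j$ and $\Delta=\operatorname{argmin}_jT_j$. The covariate $z=(z_1,z_2)$ ranges over a product of two arbitrary sets. The functions $F_j(t;z)=\Pr(T\le t,\Delta=j\mid z)$ are observed on a follow-up period $[0,\tau)$, with $\tau\le\infty$. They determine the overall survival $\pi=1-F_1-F_2$, the cumulative hazard $H=-\log\pi$ and the cause-specific hazards $h_j=F_j'/\pi$.

**Assumption 1** (Exclusion restrictions) For $j=1,2$, the marginal $S_j=\Pr(T_j>t\mid z)=\exp\{-\Lambda_j(t;z_j)\}$ depends on $z$ only through $z_j$. Its hazard $\lambda_j(\cdot\,;z_j)$ is positive and continuous on $[0,\tau)$.

**Assumption 2** (Covariate-dependent Archimedean copula) For each $z$ there is a continuous, convex, strictly decreasing generator $\phi_z$ with $\phi_z(1)=0$ such that
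$$\Pr(T_1>t_1,T_2>t_2\mid z)=\phi_z^{-1}\{\phi_z(S_1(t_1;z_1))+\phi_z(S_2(t_2;z_2))\}.$$
We have $\pi>0$ on $[0,\tau)$. On the range of $\pi(\cdot\,;z)$, including the point one, $\phi_z$ is real analytic with negative derivative.

Nothing links the generators at different values of $z$. Assumption 2 holds for the Clayton, Frank and Ali–Mikhail–Haq families as long as $\pi>0$. It also holds for any shared frailty whose moment generating function is finite near zero.

Normalise $\phi_z'(1)=-1$ and put
$$g_z(s)=\phi_z(e^{-s}),\qquad k_z=\log g_z',\qquad \theta(z)=k_z'(0).$$
We call $\theta(z)$ the *initial dependence*, since $1+\theta(z)$ is the cross-ratio of Oakes (1989) at time zero. For the Clayton copula, $k_z(s)=\theta(z)s$.

Assumption 2 gives $g_z(H)=g_z(\Lambda_1)+g_z(\Lambda_2)$. Differentiating the joint survival function in $t_j$ yields
$$\log h_j=\log\lambda_j+k_z(\Lambda_j)-k_z(H),\qquad\text{that is,}\qquad g_z(\Lambda_j(t))=\int_0^tg_z'(H)\,h_j. \tag{1}$$
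This is the copula-graphic identity; see also Tedesco (2026, Proposition 2). Since $k_z(0)=0$, the initial hazards
$$\alpha=\lambda_1(0;z_1)=h_1(0;z),\qquad \beta=\lambda_2(0;z_2)=h_2(0;z)$$
are observed. Throughout, $\sigma=\alpha+\beta$ and $P=\alpha\beta$.

**Assumption 3** (Relevance) The initial hazards take values $\alpha_-<\alpha_+$ and $\beta_-<\beta_+$ with $\alpha_-\alpha_+\ne\beta_-\beta_+$.

This holds automatically when one initial hazard takes at least two values and the other at least three.

A *model* is a collection $(S_1,S_2,\phi_z)$ satisfying Assumptions 1 and 2. Two models are *equivalent* if they give the same $F_1,F_2$. They *coincide* if their marginals agree on $[0,\tau)$ and their generators agree on the range of $\pi(\cdot\,;z)$ for every $z$. A model is *identified* if every equivalent model coincides with it.

## 3 Identifiability under exclusion restrictions

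Take two equivalent models and mark the second with a tilde. Put $D_z=\tilde k_z-k_z$ and $m=\log(\tilde\lambda_1/\lambda_1)$. Subtracting the two versions of (1) gives
$$m(t;z_1)=D_z(H)-D_z(\Lambda_1)-\{\tilde k_z(\tilde\Lambda_1)-\tilde k_z(\Lambda_1)\}. \tag{2}$$
Every such equation has a *mirror image* for risk 2, whose objects carry a star. For example, $m^*(t;z_2)=\log(\tilde\lambda_2/\lambda_2)$. For $r\ge1$ define
$$q_r=\frac{\sigma^r-\alpha^r}{\beta},\qquad q_r^*=\frac{\sigma^r-\beta^r}{\alpha},\qquad R_r=\frac{q_r}{q_r^*}.$$

**Theorem 1** *Under Assumptions 1–3, for any two equivalent models there is a constant $c$ such that*
$$\tilde\theta(z)-\theta(z)=\frac{c}{\alpha\beta}\qquad\text{for all }z. \tag{3}$$
*The models coincide if and only if $c=0$.*

The proof compares the first nonzero Taylor coefficients in (2) and its mirror image.

**Proof of Theorem 1:** Let $r(z)\ge1$ be the order of the zero of $D_z$ at the origin. If $r(z)=\infty$, then $D_z=0$ by analyticity. The marginals at $z$ then agree by (1), so $m=m^*=0$.

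Otherwise write $D_z(s)=\epsilon(z)s^r+O(s^{r+1})$ with $\epsilon(z)\neq0$. Let $\bar m(t)=\sup_{s\le t}|m(s)|$. For small $t$,
$$|\tilde\Lambda_1-\Lambda_1|=\Big|\int_0^t\lambda_1(e^m-1)\Big|\le Ct\,\bar m(t).$$
Hence (2) gives $\bar m(t)\le Ct^r+Ct\,\bar m(t)$, and so $\bar m(t)=O(t^r)$. The term in braces in (2) is then $O(t^{r+1})$. As $H\sim\sigma t$ and $\Lambda_1\sim\alpha t$, we obtain
$$\alpha m=P\epsilon\,q_r\,t^r+o(t^r),\qquad \beta m^*=P\epsilon\,q_r^*\,t^r+o(t^r). \tag{4}$$

In both cases $r(z)$ is the order of vanishing of $m(\cdot\,;z_1)$, and also of $m^*(\cdot\,;z_2)$. It is therefore the same for all $z$. If it is infinite, the models coincide and (3) holds with $c=0$.

If it is finite, (4) shows that $P\epsilon q_r$ depends only on $z_1$ and $P\epsilon q_r^*$ only on $z_2$. Thus $R_r$ is a function of $z_1$ times a function of $z_2$. Lemma 1 in the Appendix rules this out for $r\geq2$. So $r=1$, and since $q_1=q_1^*=1$, the product $P\epsilon$ is a nonzero constant. This is (3). $\square$

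Each value of $c$ thus corresponds to at most one equivalent model. All marginals and generators are determined once $\theta$ is known at one covariate value. They are also determined once $\theta$ is known to be equal at two covariate values with different $\alpha\beta$.

**Remark 1** The condition $\alpha_-\alpha_+\ne\beta_-\beta_+$ cannot be omitted. Take binary covariates and independent exponential risks with $\alpha_\pm=\beta_\pm$. Give the two cells with $\alpha\neq\beta$ a common analytic generator with $\tilde k'(0)=0$ and $\tilde k\not\equiv0$. By symmetry, (1) produces the same marginals $\tilde\Lambda_\pm=\alpha_\pm t+O(t^3)$ for both risks. The other two cells require $\tilde g(\tilde\Lambda_\pm(t))=\tilde g(2\alpha_\pm t)/2$. By Koenigs (1884), an analytic germ $f$ with $f(0)=0$ and $f'(0)=1/2$ admits an analytic $\tilde g$ with $\tilde g\circ f=\tilde g/2$ and $\tilde g'(0)=1$. Here $\tilde g''(0)=0$, so the generator is convex near one. On a short follow-up this gives a different equivalent model with the same $\theta$.

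**Remark 2** The free constant is special to two risks. Suppose that there are three risks, each with its own covariate, joined by an Archimedean copula with generator $\phi_z$. The same proof applies with $\sigma$ equal to the sum of the three initial hazards. For finite $r$ it shows that $(\sigma^r-\alpha^r)/(\sigma^r-\beta^r)$ does not depend on $z_3$. But this ratio is strictly monotone in $\sigma$ when $\alpha\ne\beta$. The model is therefore identified if the third initial hazard takes two values and $\alpha\neq\beta$ somewhere.

For two risks, the next Taylor coefficient usually determines $c$. Write $\dot\alpha=\lambda_1'(0;z_1)$ and $\dot\beta=\lambda_2'(0;z_2)$.

**Theorem 2** *Let a model satisfy Assumptions 1–3, with hazards differentiable at zero. It is identified unless there are functions $M(z_1)$ and $M^*(z_2)$ such that, for all $z$,*
$$(\sigma^2-\beta^2)\Big(3\theta-\frac{\dot\beta}{P}-M\Big)=(\sigma^2-\alpha^2)\Big(3\theta-\frac{\dot\alpha}{P}-M^*\Big). \tag{5}$$
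*On a $2\times3$ table with two distinct values of $\alpha$ and three of $\beta$, or vice versa, (5) confines the six values $\theta(z)$ to a hyperplane that depends only on the marginals.*

**Proof of Theorem 2:** Suppose that an equivalent model has $c\ne0$, and write $D_z(s)=cs/P+\epsilon_2s^2+O(s^3)$. From $g_z(H)=g_z(\Lambda_1)+g_z(\Lambda_2)$ and (4),
$$H-\Lambda_1=\beta t+(\dot\beta/2-\theta P)t^2+o(t^2),\qquad \tilde\Lambda_1-\Lambda_1=ct^2/2+o(t^2).$$
The coefficient of $t^2$ in (2) is therefore
$$m_2(z_1)=\frac{c\dot\beta}{2P}-\frac{3c\theta}{2}-\frac{c^2}{2P}+\epsilon_2(\sigma^2-\alpha^2).$$
Since $2/P=(\sigma^2-\alpha^2)/P^2-1/\alpha^2$, this reads
$$3\theta-\frac{\dot\beta}{P}-M=\Big(\frac{2\epsilon_2}{c}-\frac{c}{2P^2}\Big)(\sigma^2-\alpha^2),\qquad M=\frac{c}{2\alpha^2}-\frac{2m_2}{c}.$$
The mirror image has the same first factor on the right, which gives (5).

On the table, the arrays $(\sigma^2-\beta^2)M-(\sigma^2-\alpha^2)M^*$ span at most five dimensions. Let $w\ne0$ be orthogonal to them. Summing (5) against $w$ expresses $\sum_zw(z)(\alpha^2-\beta^2)\theta(z)$ in terms of the marginals. By orthogonality, $w$ is nonzero either at both cells with a given $z_2$ or at neither. At least one of these two cells has $\alpha\ne\beta$, so the linear equation is nontrivial. $\square$

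Some standard models satisfy (5), among them a constant copula with exponential marginals. We therefore settle the case in which the data come from a constant copula, as in Hiabu et al. (2025), but the researcher does not know this. For real $\kappa$ let $E(s)=(1-e^{-\kappa s})/\kappa$, with $E(s)=s$ if $\kappa=0$.

**Theorem 3** *Let a model satisfy Assumptions 1 and 2 with $\phi_z=\phi$ and with hazards analytic at zero. Let $\alpha$ and $\beta$ each take infinitely many values. Put $A=\phi(S_1)$ and $B=\phi(S_2)$.*

*Suppose that an equivalent model has $c\neq0$. Then there are analytic functions $L_j(t)=t+O(t^2)$, not depending on $z$, such that one of the following holds for all $z$, near $t=0$ and near the argument one of the generators.*

*(I) With $J=\int_0^t(L_1L_2'-L_2L_1')$,*
$$A=\alpha L_1+\frac c2J,\qquad B=\beta L_2-\frac c2J,\qquad \tilde\phi_z=\frac{\phi}{1-c\phi/(2P)}.$$

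*(II) For some $\kappa$,*
$$A=E^{-1}(\alpha L_1)-\int_0^t\frac{cL_2L_1'}{1-\kappa cL_1L_2},\qquad B=E^{-1}(\beta L_2)-\int_0^t\frac{cL_1L_2'}{1-\kappa cL_1L_2},$$
$$\tilde\phi_z=\int_0^{\phi}\frac{ds}{1-cE(s)/P}.$$

*Conversely, let $A,B$ have one of these forms on a common interval, with $c\ne0$ and with $\alpha,\beta$ in a compact subset of $(0,\infty)$. Suppose that the stated $\tilde\phi_z$ are convex on a common neighbourhood of one, as they are whenever $c>0$. Then, for sufficiently short follow-up, an equivalent model with this $c$ exists.*

The proof is in the Appendix. For proportional hazards marginals the classification reduces to a single case.

**Corollary 1** *In the setting of Theorem 3, let $\Lambda_1=\alpha\Lambda_{01}(t)$ and $\Lambda_2=\beta\Lambda_{02}(t)$, with baselines analytic on $[0,\tau)$. The model is identified unless $\phi=-\log$ on the observed range and $\Lambda_{01}=\Lambda_{02}$.*

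**Proof of Corollary 1:** The coefficient of $t^n$ in $A=g(\alpha\Lambda_{01})$ is a polynomial in $\alpha$ without constant term. Its coefficient of $\alpha^n$ is $g^{(n)}(0)/n!$. In (II), the coefficient of $t^2$ has constant term $-c/2$, so (II) is impossible. In (I), all coefficients are affine in $\alpha$. Hence $g(s)=s$, $J=0$ and $L_j=\Lambda_{0j}$ near zero. Now $J=0$ means $(L_2/L_1)'=0$, so $L_1=L_2$. Analytic continuation completes the proof. $\square$

Within the Clayton family, no exception arises even if the true parameter varies with $z$.

**Theorem 4** *Let two equivalent models have Clayton copulas with arbitrary parameters $\theta(z)\geq0$ and $\tilde\theta(z)\ge0$. Let the hazards of the first be twice differentiable at zero. If one initial hazard takes at least three values and the other at least two, the models coincide.*

**Proof of Theorem 4:** With $\delta=\tilde\theta-\theta$, equation (2) becomes $m=\delta(H-\Lambda_1)-\tilde\theta(\tilde\Lambda_1-\Lambda_1)$. Lemma 3 in the Appendix, with $\varepsilon=1$, gives $\delta\equiv0$ or $\tilde\theta\equiv-\theta$. Both parameters are nonnegative, so $\delta\equiv0$ in either case. The marginals then agree by (1). $\square$

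Three examples illustrate these results.

**Example 1** (Clayton copula) Hiabu et al. (2025, preprint version) simulate a Clayton copula with $\theta=0.5$ and exponential marginals with rates $0.5e^{z_1}$ and $e^{z_2}$. By Corollary 1, this model is identified among all models satisfying Assumptions 1 and 2. Neither the Clayton form nor the constancy of the copula has to be assumed.

**Example 2** (Independence copula) Independent exponential risks fall under (I) with $L_1=L_2=t$ and arbitrary $c$. Let the rates be bounded and bounded away from zero, let $c>0$, and let the follow-up be short. The same data then arise from
$$\tilde\Lambda_1=\frac{\alpha t}{1-ct/(2\alpha)},\qquad\tilde\Lambda_2=\frac{\beta t}{1-ct/(2\beta)},\qquad \tilde g_z(s)=\frac{s}{1-cs/(2P)}.$$
The free constant in Theorem 1 can therefore range over an interval.

**Example 3** (Ali–Mikhail–Haq copula) Take $C(u,v)=uv/\{1-\vartheta(1-u)(1-v)\}$ with $\vartheta=c/(\alpha\beta)\in(0,1)$. Let the marginal survival functions be $1-\alpha t$ and $1-\beta t$, all positive on $[0,\tau)$. This model is equivalent to independent risks with
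$$S_1=\frac{1-\alpha t}{\sqrt{1-ct^2}},\qquad S_2=\frac{1-\beta t}{\sqrt{1-ct^2}}.$$
This is (II) with $\phi=-\log$, $\kappa=1$ and $L_1=L_2=t$. Independence corresponds to $\vartheta=0$, so Theorem 4 does not extend to this family.

## 4 Estimation

The nonparametric results use analytic continuation and give no rate of estimation. For the Clayton family, the parametric rate is attainable without smoothing. Consider a random sample of size $N$ from $(T,\Delta,Z)$ under the following assumptions.

- **A1** $Z$ takes finitely many values, forming a product set, each with positive probability.
- **A2** The model satisfies the conditions on the first model in Theorem 4.
- **A3** $\theta(z)\in[0,\bar\theta]$ for a known $\bar\theta$, and $\theta\not\equiv0$.

Fix $0<t_0<\tau$. For a candidate parameter $\vartheta=(\vartheta(z))_z$, identity (1) gives the marginals
$$\Lambda_j^\vartheta(t;z)=\frac1{\vartheta(z)}\log\Big\{1+\vartheta(z)\int_0^t\pi(s-;z)^{-\vartheta(z)-1}\,dF_j(s;z)\Big\},$$
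defined by continuity at $\vartheta(z)=0$. Let $\Psi(\vartheta)$ collect the differences $\Lambda_j^\vartheta(\cdot\,;z)-\Lambda_j^\vartheta(\cdot\,;z')$ for $j=1,2$ and all $z,z'$ with $z_j=z_j'$. Hats indicate that $\pi$ and $F_j$ are replaced by their empirical versions in each cell. The estimator $\hat\theta$ minimises the $L^2[0,t_0]$ norm $\|\hat\Psi(\vartheta)\|$ subject to $\vartheta(z)\in[0,\bar\theta]$.

**Corollary 2** *Under A1–A3, $\hat\theta-\theta=O_p(N^{-1/2})$ and $\sup_{t\le t_0}|\hat\Lambda_j^{\hat\theta}-\Lambda_j|=O_p(N^{-1/2})$.*

**Proof of Corollary 2:** The empirical $F_j$ and $\pi$ converge uniformly at rate $N^{-1/2}$, and $\pi(t_0;z)>0$. Integration by parts gives the same rate for $\hat\Lambda_j^\vartheta-\Lambda_j^\vartheta$, uniformly in $t\le t_0$ and $\vartheta$. Since $\Psi(\theta)=0$, it follows that $\|\Psi(\hat\theta)\|=O_p(N^{-1/2})$.

The map $\Psi$ is continuously differentiable. Each of its zeros defines an equivalent Clayton model on $[0,t_0)$, so $\theta$ is the only zero by Theorem 4.

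Let $d$ be the derivative of $\Lambda_1^\vartheta$ at $\theta$ in a direction $\delta$. Differentiating (1) gives $d'/\lambda_1=\delta(H-\Lambda_1)-\theta d$. If $\Psi'(\theta)\delta=0$, then $d$ does not depend on $z_2$ and its mirror image does not depend on $z_1$. Lemma 3 with $\varepsilon=0$, together with A3, then gives $\delta=0$.

Thus $\Psi'(\theta)$ is injective. By compactness, $\|\Psi(\vartheta)\|\ge C|\vartheta-\theta|$ for some $C>0$, which proves the first claim. The second follows because $\Lambda_j^\vartheta$ is Lipschitz in $\vartheta$, uniformly on $[0,t_0]$. $\square$

## Appendix

**Lemma 1** *For $r\ge2$, $R_r$ is a strictly increasing function of $\alpha/\beta$. For values as in Assumption 3,*
$$R_r(\alpha_-,\beta_-)R_r(\alpha_+,\beta_+)\ne R_r(\alpha_-,\beta_+)R_r(\alpha_+,\beta_-).$$

**Proof of Lemma 1:** Put $u=\log(\alpha/\beta)$, $p=\alpha/\sigma$ and $Q(p)=1+p+\dots+p^{r-1}$. Then $\ell(u)=\log R_r$ satisfies
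$$\ell'(u)=1-\chi(p)-\chi(1-p),\qquad \chi(p)=\frac{rp^r(1-p)}{1-p^r}=\frac r{Q(p)}-r(1-p).$$
We have $\chi''=r(2Q'^2-QQ'')/Q^3$. The coefficient of $p^{n-2}$ in $2Q'^2-QQ''$ is the sum of $3ij-\binom n2$ over $i+j=n$ with $0\le i,j<r$. Without the upper bound on $i$ and $j$, this sum is zero. For $r\le n\le2r-2$ the bound removes the smallest terms, so the sum is positive. Hence $\chi''>0$ on $(0,1)$.

As $\chi(0)=0$ and $\chi(1)=1$, we get $\chi(p)<p$ and so $\ell'>0$. Moreover, $\ell''$ is odd and negative on $(0,\infty)$.

Let $\bar u=\frac12\log\{\alpha_-\alpha_+/(\beta_-\beta_+)\}\neq0$. Let $w$ be the convolution of the indicators of two centred intervals of lengths $\log(\alpha_+/\alpha_-)$ and $\log(\beta_+/\beta_-)$. Up to sign, the logarithms of the two products in the lemma differ by
$$\int\ell''(u)\,w(u-\bar u)\,du=\int_0^\infty\ell''(u)\{w(u-\bar u)-w(u+\bar u)\}\,du.$$
The function $w$ is even and nonincreasing on $[0,\infty)$. The term in braces therefore has one sign, and its integral is $\int_{-\bar u}^{\bar u}w\ne0$. So the difference is nonzero. $\square$

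A Laurent polynomial is a polynomial in $\alpha^{\pm1}$ and $\beta^{\pm1}$. The degree of one of its terms means the total degree.

**Lemma 2** *Let $\alpha$ and $\beta$ each take infinitely many values, and let $W,W^*$ be Laurent polynomials. Suppose that*
$$u(z_1)+v(z_2)=e(z)q_n+W,\qquad u^*(z_1)+v^*(z_2)=e(z)q_n^*+W^*.$$

*(i) Let $W=W^*=0$. If $n=2$, then $e=e_0+e_1/P$ for constants $e_0,e_1$. If $n\ge3$, then $e=0$ and $u,v,u^*,v^*$ are constant.*

*(ii) If $3\le n\le5$, then $e,u,v,u^*,v^*$ are Laurent polynomials. Every nonzero degree that occurs in $u,v,u^*$ or $v^*$ also occurs in $W$ or $W^*$.*

**Proof of Lemma 2:** Eliminating $e$ gives $u+v-W=R_n(u^*+v^*-W^*)$. Two values of $z_2$ with different $\beta$ give a linear system for $(u,u^*)$, which is nonsingular by Lemma 1. So $u,u^*$ are rational functions of $\alpha$, and likewise $v,v^*$ are rational functions of $\beta$. The equation holds on a product of infinite sets and is therefore an identity.

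Expand the four functions in Laurent series at zero and separate degrees. Consider a degree $d\ne0$ that is absent from $W$ and $W^*$. Either all four coefficients vanish, or
$$R_n=\frac{u_d\alpha^d+v_d\beta^d}{u_d^*\alpha^d+v_d^*\beta^d}. \tag{6}$$
In terms of $x=\beta/\alpha$,
$$R_n=\frac{\{(1+x)^n-1\}/x}{(1+x)^n-x^n}=n-\frac{n(n+1)}2x+O(x^2).$$
Thus (6) forces $|d|=1$, and $R_n$ must have degree one as a rational function of $x$.

The numerator and denominator above have degree $n-1$, and the roots of the numerator are simple. A common root satisfies $x^n=(1+x)^n=1$, so $x=e^{\pm2\pi i/3}$ and $6\mid n$. Hence $R_n$ has degree at least two for $n\ge3$, and (6) is then impossible.

For $n\le5$ the polynomials $q_n,q_n^*$ are coprime. So $e$ is a Laurent polynomial whenever $eq_n$ and $eq_n^*$ are. This proves (ii).

In (i), the degree-zero parts of $u+v$ and $u^*+v^*$ vanish because $R_n$ is not constant. This settles $n\ge3$. For $n=2$ only $d=\pm1$ remain. Since $q_2,q_2^*$ are coprime linear forms, these degrees give $e=e_0$ and $e=e_1/P$, respectively. $\square$

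**Proof of Theorem 3:** Put $G_z=\tilde\phi_z\circ\phi^{-1}$, $K=\log G_z'$, $\tilde A=\phi(\tilde S_1)$ and $\tilde B=\phi(\tilde S_2)$. In this proof, $m$ denotes $\log(\tilde A'/A')$. Equation (2) becomes
$$m=K(A+B)-K(\tilde A),\qquad \tilde A'=A'e^m, \tag{7}$$
together with its mirror image. Here $A,\tilde A,m$ depend on $z$ only through $z_1$. Both $A$ and $\tilde A$ start with $\alpha t$, and $K$ starts with $cs/P$ by Theorem 1. All these functions are analytic at zero, because $G_z(\tilde A)=\int_0^tG_z'(A+B)A'$.

*Step 1: both families solve (7).* In (I), put $\gamma=c/2$ and $\tilde A=\alpha L_1/(1-\gamma L_2/\alpha)$. Then $K(s)=-2\log(1-\gamma s/P)$, and
$$1-\frac{\gamma(A+B)}P=\Big(1-\frac{\gamma L_2}\alpha\Big)\Big(1-\frac{\gamma\tilde A}P\Big),\qquad \frac{A'}{\tilde A'}=\Big(1-\frac{\gamma L_2}\alpha\Big)^2.$$
In (II), put $\tilde A=E^{-1}(\alpha L_1)$. Then $K=-\log(1-cE/P)$ and $A+B=\tilde A+\tilde B-E^{-1}(cL_1L_2)$. It follows that
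$$e^{-K(A+B)}=\frac{(1-cL_1/\beta)(1-cL_2/\alpha)}{1-\kappa cL_1L_2},\qquad e^{-K(\tilde A)}=1-\frac{cL_1}\beta,\qquad\frac{A'}{\tilde A'}=\frac{1-cL_2/\alpha}{1-\kappa cL_1L_2}.$$
So (7) holds in both cases.

For the converse part of the theorem, continue $G_z$ linearly beyond a small common $s_0$. Choose $\tau$ so that $A+B,\tilde A,\tilde B<s_0$ and $\tilde A',\tilde B'>0$ for all $z$. Continue the marginals arbitrarily after $\tau$. By (7), $G_z(\tilde A)+G_z(\tilde B)=G_z(A+B)$, so the new model has the same $\pi$. It has the same $h_j$ by (1).

*Step 2: a recursion.* Now consider any solution of (7) in formal power series with the above first terms and $c\neq0$. Subscripts denote Taylor coefficients. For $n\ge2$, the coefficient of $t^n$ gives
$$\alpha m_n-\frac{cB_n}\beta=PK_nq_n+W_n,\qquad \beta m_n^*-\frac{cA_n}\alpha=PK_nq_n^*+W_n^*. \tag{8}$$
The terms $W_n,W_n^*$ are polynomials in the coefficients of order below $n$. Here we use that the second equation of (7) expresses $\tilde A_n-A_n$ through such coefficients.

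For $n=2$, subtract solution (I) with $L_1=L_2=t$ and apply Lemma 2(i). This gives constants $\kappa,\rho,\mu,\nu$ with
$$A_2=\frac\kappa2\alpha^2+\mu\alpha+\rho,\qquad B_2=\frac\kappa2\beta^2+\nu\beta+\rho,\qquad K_2=\frac{c^2-2c\rho}{4P^2}-\frac{c\kappa}{2P}. \tag{9}$$
Also $m_2=-c\kappa+c\nu/\alpha+(c^2-2c\rho)/(4\alpha^2)$, and similarly for $m_2^*$. Family (I) has $\kappa=\rho=0$. Family (II) has $\rho=-c/2$ and arbitrary $\kappa$. We show that no other values survive to order five.

*Step 3: a grading.* Until Step 6 we ignore orders above five. By Lemma 2(ii) and induction, all coefficients are Laurent polynomials.

Give $\alpha,\beta,t$ degree one and $s$ degree two. The *level* of a term of $m,m^*$ or $K$ is its degree. The level of a term of $A,B,\tilde A$ or $\tilde B$ is its degree minus two. Terms of level $l$ then correspond to terms of degree $l+1-n$ in (8).

Through order two, all levels are nonnegative. In (9), the terms in $\rho$ have level zero, those in $\mu,\nu$ have level one, and those in $\kappa$ have level two. For $n\geq3$, a constant in (8) has level $n-1\ge2$. Induction with Lemma 2(ii) now gives two facts.

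(a) All levels are nonnegative. Hence the level-zero part of a solution is itself a solution.

(b) If two solutions differ through order two only at levels of at least two, the same holds through order five.

We also use the following fact, which is seen by comparing the highest powers of $\beta$ and of $\alpha$.

(c) Let $e$ be a Laurent polynomial such that $e(\sigma^n-\alpha^n)$ and $e(\sigma^n-\beta^n)$ are polynomials in $1/\alpha,1/\beta$. Then $P^ne$ is also a polynomial in $1/\alpha,1/\beta$.

*Step 4: $\rho=0$ or $\rho=-c/2$.* Consider the level-zero part. By (9) and (b), it equals its mirror image. With $\xi=t/\alpha$ and $\eta=t/\beta$, it has the form
$$A=\alpha t\,a(\xi),\qquad B=\beta t\,a(\eta),\qquad\tilde A=\alpha t\,f(\xi),\qquad m=m(\xi),\qquad K(s)=\ell(s/P).$$
Here $a_0=f_0=1$, $a_1=\rho$ and $\ell_1=c$. The $\ell_n$ are Laurent polynomials of degree zero. By (7), (c) and induction on $n$, they are constants. Through degree five in $(\xi,\eta)$, the system reads
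$$\ell\{\eta a(\xi)+\xi a(\eta)\}=\ell\{\eta f(\xi)\}+m(\xi),\qquad(\xi f)'=(\xi a)'e^{m}. \tag{10}$$
Setting $\eta=0$ gives $m=\ell$. The left side of the first equation is symmetric in $(\xi,\eta)$, so the right side is too. Comparing the coefficients of $\xi^2\eta$, $\xi^3\eta$ and $\xi^3\eta^2$ with their transposes gives
$$cf_2=2\ell_2f_1,\qquad cf_3=3\ell_3f_1,\qquad2\ell_2(f_3+f_1f_2)=3\ell_3(f_2+f_1^2).$$
Hence
$$f_1^2\,(4\ell_2^2-3c\ell_3)=0. \tag{11}$$
The terms linear in $\eta$ give $\ell'(\xi)\{a(\xi)+\rho\xi\}=cf(\xi)$. Therefore
$$2\ell_2=c(f_1-2\rho),\qquad3\ell_3=c(f_2-a_2)-4\rho\ell_2.$$
The second equation of (10) gives
$$f_1=\rho+c/2,\qquad3(f_2-a_2)=2\rho c+\ell_2+c^2/2=3cf_1/2.$$
Substitution yields $4\ell_2^2-3c\ell_3=-c^2\rho f_1$. By (11), $\rho(\rho+c/2)^3=0$.

*Step 5: if $\rho=0$, then $\kappa=0$.* Subtract solution (I) with $L_1=t+\mu t^2$ and $L_2=t+\nu t^2$. By (b), the difference has level at least two. Its level-two part, denoted by $\delta$, solves the linearisation of (7) at the common level-zero part.

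In this step put $\xi=\gamma t/\alpha$ and $\eta=\gamma t/\beta$, where $\gamma=c/2$. Let $A,B,\tilde A,K$ denote the level-zero part:
$$A=\alpha t,\qquad B=\beta t,\qquad\tilde A=\frac{\alpha t}{1-\xi},\qquad K'(A+B)=\frac{K'(\tilde A)}{1-\xi}=\frac{2\gamma}{P(1-\xi-\eta)}.$$
By (9), there are series $a,b,f,y$ such that
$$\delta A=\frac\kappa2A^2+\gamma\alpha t^3a(\xi),\qquad\delta B=\frac\kappa2B^2+\gamma\beta t^3b(\eta),$$
$$\delta\tilde A=\frac\kappa2\tilde A^2+\frac{\gamma\alpha t^3f(\xi)}{1-\xi},\qquad\delta m=2\gamma t^2y(\xi).$$
Write $\delta K(s)=-\frac\kappa2s^2K'(s)+\Gamma(s)$. Each $P^n\Gamma_n$ is then homogeneous of degree two. The first equation of (7) linearises to
$$\Gamma(A+B)-\Gamma(\tilde A)=2\gamma t^2\Big\{y(\xi)-\frac{\eta a(\xi)+\xi b(\eta)-\kappa-\eta f(\xi)}{1-\xi-\eta}\Big\}.$$
By (c), the first nonzero $P^n\Gamma_n$ would be a polynomial in $1/\alpha,1/\beta$, which cannot have degree two. So $\Gamma=0$, and through degree three,
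$$\eta a(\xi)+\xi b(\eta)-\kappa-\eta f(\xi)=(1-\xi-\eta)\,y(\xi).$$
The coefficient of $\xi\eta^2$ gives $b_2=0$, and the mirror image gives $a_2=0$. The terms free of $\eta$ and those linear in $\eta$ then give
$$y_0=-\kappa,\quad y_1=y_2=b_0-\kappa,\qquad f_0=a_0-\kappa,\quad f_1=a_1+b_1+y_1,\quad f_2=y_1.$$
The second equation of (7) linearises, through degree two, to
$$(3-2\xi)f+\xi(1-\xi)f'+\frac\kappa{1-\xi}=3a+\xi a'+2y.$$
The coefficient of $\xi$ gives $4b_1=2(a_0-b_0)-\kappa$. Adding its mirror image yields $a_1+b_1=-\kappa/2$. The coefficient of $\xi^2$ gives $a_1+b_1=\kappa/3$. Hence $\kappa=0$.

*Step 6: conclusion.* By Steps 4 and 5, our solution agrees through order two with a member of (I) or (II). Suppose that they agree below some order $n\ge3$. Subtract the two versions of (8) and apply Lemma 2(i). The coefficients $K_n$ agree, while $A_n$ and $B_n$ differ by constant multiples of $\alpha$ and $\beta$.

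In both families, changing the $n$th coefficients of $L_1,L_2$ adds exactly such multiples and leaves lower orders unchanged. We can therefore match $A_n$ and $B_n$, and then $m_n,m_n^*$ match by (8). By induction, the solution has the form (I) or (II) with formal series $L_1,L_2$.

These series converge. In (I), $L_1$ is a difference quotient of $A$ with respect to $\alpha$. In (II), $L_1=E(\tilde A)/\alpha$. The same applies to $L_2$. $\square$

**Lemma 3** *Let a Clayton model satisfy the conditions on the first model in Theorem 4. Let $\varepsilon\in\{0,1\}$ and $\tilde\theta(z)=\theta(z)+\varepsilon\delta(z)$. Suppose that continuous functions $m(t;z_1)$ and $d(t;z_1)$ satisfy*
$$m=\delta(H-\Lambda_1)-\tilde\theta d,\qquad d=\int_0^t\lambda_1\frac{e^{\varepsilon m}-1}\varepsilon,$$
*where the fraction means $m$ if $\varepsilon=0$. Suppose that the mirror image holds as well. Then $\delta\equiv0$ or $\tilde\theta\equiv-\theta$.*

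**Proof of Lemma 3:** By symmetry, let $\alpha$ take at least three values. Write $\Lambda_1=\alpha t+\alpha_2t^2+\alpha_3t^3+o(t^3)$, and similarly for $\Lambda_2$ with coefficients $\beta,\beta_2,\beta_3$. For the Clayton copula,
$$H-\Lambda_1=\Lambda_2-\theta\Lambda_1\Lambda_2+\tfrac12\theta^2\Lambda_1\Lambda_2(\Lambda_1+\Lambda_2)+O(t^4).$$
Using the two equations of the lemma in turn gives expansions of $m$ and $d$ to third order.

At first order, $m_1=\delta\beta$ and $m_1^*=\delta\alpha$. So $\delta=c/P$ for a constant $c$, and $d_2=c/2$. Suppose that $c\ne0$.

At second order,
$$m_2/c=\beta_2/P-\theta-\tilde\theta/2,\qquad m_2^*/c=\alpha_2/P-\theta-\tilde\theta/2.$$
Thus $(\beta_2-\alpha_2)/P$ is a function of $z_1$ plus a function of $z_2$. Taking cross-differences gives $\alpha_2=\mu\alpha+\rho$ and $\beta_2=\nu\beta+\rho$ for constants $\mu,\nu,\rho$. Then $\theta+\tilde\theta/2-\rho/P$ depends on neither covariate. Consequently
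$$\theta=\theta_0+\frac{\theta_1}P,\qquad\tilde\theta=\theta_0+\frac{\tilde\theta_1}P,\qquad\frac{m_2}c=\frac\nu\alpha-\frac{3\theta_0}2,$$
with constants satisfying $\tilde\theta_1=\theta_1+\varepsilon c$ and $\rho=\theta_1+\tilde\theta_1/2$.

At third order, $3d_3=2\alpha_2m_1+\alpha(m_2+\varepsilon m_1^2/2)$ gives
$$\frac{d_3}c=\frac{2\mu+\nu}3+\frac{\theta_1+\tilde\theta_1}{2\alpha}-\frac{\theta_0\alpha}2.$$
Moreover,
$$\frac{m_3}c=\frac{\beta_3}P-\theta\Big(\mu+\nu+\frac{\rho\sigma}P\Big)+\frac{\theta^2\sigma}2-\tilde\theta\,\frac{d_3}c.$$
Collecting terms, there are functions $u$ and $v$ such that
$$\frac{2m_3(z_1)}c=u(z_1)+\theta_0^2\beta+\frac{v(z_2)}\alpha-\frac{(\theta_1+\tilde\theta_1)^2}{\alpha^2\beta}.$$
Take the difference between two values of $z_2$ with different $\beta$. The result is a polynomial in $1/\alpha$ of degree at most two with three distinct roots, so its coefficients vanish. Hence $\theta_0=0$ and $\tilde\theta_1=-\theta_1$, that is, $\tilde\theta\equiv-\theta$. $\square$
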